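# No finite set of group or ring identities makes equality saturation complete and terminating

Claude

*Autonomous unpublished manuscript*

**Abstract.** Equality saturation diverges on the usual axioms of arithmetic. We show that no other choice of identities avoids this without losing completeness. There is one fixed term on which equality saturation diverges for every finite set of unconditional rules that are group identities and that prove all group identities. The same term works for abelian groups, rings and commutative rings, and a second term works for commutative semirings. For groups, this separates equality saturation from Knuth–Bendix completion.

The results on groups and rings follow from an exact characterization. Call a rule set *smooth* if it is valid when its symbols, including any auxiliary ones, are read as differentiable partial real functions, with $+$ as addition. A family of rearrangements of sums can be proved by a smooth rule set that terminates on all finite E-graphs if and only if the graphs obtained by gluing the two sides at their leaves have bounded treewidth.

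## 1 Introduction

The word problem of an equational theory asks whether two given terms are equal in all of its models. Equality saturation (EqSat) attacks it by storing both terms in an E-graph [10] and applying rewrite rules without discarding anything. The method was introduced for program optimization by Tate et al. [17], and the `egg` library [19] brought it into wide use.

Suciu, Wang and Zhang [16] gave EqSat a semantics as a possibly infinite universal model. They observed that EqSat decides the word problem when it terminates on the symmetric closure of variable-preserving axioms. They proved that termination is undecidable, and they gave a sufficient condition for it, weak term acyclicity. The rules of arithmetic, however, often fail to terminate.

**Example 1.** Think of $b$ as $-a$, and suppose an E-graph knows that $(b+a)+a\approx a$. The rule $(x+y)+z\to x+(y+z)$ creates $2a=a+a$ and records $b+2a\approx a$. Now $a+a$ also matches the rule, as $(b+2a)+a$. This creates $3a$, then $4a$, and so on. A similar loop arises from associativity together with $x\cdot 0\to 0$ [11].

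**An open problem about EqSat.** Such examples concern particular rules, and a user is free to choose others. One can reorient the axioms, restrict them to special contexts, synthesize rules [9], or obtain them by completion [12]. Other work changes the data structure, building associativity and commutativity into the E-graph [11, 20]. Is such a change necessary, or does *some* set of valid rules both terminate and prove every valid identity? Undecidability of termination does not answer this for a fixed theory. The analogous question for term rewriting led to Squier's theorem that some finitely presented monoids with a decidable word problem have no finite convergent presentation [15].

**Our contribution.** We answer the question negatively for the basic theories of arithmetic. Write $z=a+(-a)$ and $z'=(-a)+a$, and put

$$
\omega=\bigl(((z+z')+a)+z\bigr)+\bigl((z+(-a))+z\bigr),
$$

$$
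\omega_0=\bigl((0\cdot1)\cdot((1\cdot1)\cdot a)\bigr)\cdot\bigl((a\cdot1)\cdot(1\cdot0)\bigr).
$$

Let $\mathcal R$ be any finite set of unconditional rules that are identities of a theory and with which EqSat proves all identities of that theory. We show (Corollary 20):

- For groups, abelian groups, rings and commutative rings, EqSat diverges on $\omega$.
- For commutative semirings and commutative monoids with zero, EqSat diverges on $\omega_0$.
- For semigroups, monoids and commutative monoids, EqSat diverges on a fixed E-graph with three E-classes.

The inputs do not depend on $\mathcal R$. By contrast, ten ordinary rewrite rules decide the identities of groups [6].

After the background in Section 2, Section 3 introduces *smooth* rule sets. These may use auxiliary symbols, provided the symbols have a differentiable interpretation. Section 4 determines which rearrangements of sums such rules can prove (Theorem 11):

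$$
\text{provable by a smooth rule set terminating on all finite E-graphs}\iff\text{bounded treewidth}.
$$

Section 5 gives the non-termination theorems. Section 6 shows that the loss of completeness is large, and that it affects optimization as well as proving.

Several ideas come from earlier work. Testing a rule set on one small input is in the spirit of Marnette's critical instance [8]. That linear systems on graphs of large treewidth resist local reasoning goes back to Tseitin [18], Feder and Vardi [4], and Atserias, Bulatov and Dawar [1]; our invariant in Section 4.1 adapts this idea. Those results do not apply directly, because EqSat creates new E-classes that may depend on the whole input. The new step is that *termination forces locality*: the gradient of every created term is a combination of boundedly many subterms of the input. We also borrow display graphs from phylogenetics [2] and parse trees from monotone circuit complexity [5].

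## 2 Background

### 2.1 Rules and E-graphs

Fix a finite signature $\Sigma$ and an infinite supply of further constants, called *atoms*. Atoms stand for the variables of the input program and never occur in rules. *Terms* are built from $\Sigma$ and atoms, and *patterns* from $\Sigma$ and variables. A *rule* $\ell\to r$ is a pair of patterns such that every variable of $r$ occurs in $\ell$. Rule sets are finite. We write $u\to_{\mathcal R}v$ for one rewrite step at any position.

A *partial algebra* interprets every symbol and atom as a partial function, and a homomorphism preserves all defined values. A partial algebra is a *model* of $\mathcal R$ if, for every rule and every assignment under which $\ell$ is defined, $r$ is defined and has the same value.

An *E-graph* is a partial algebra in which every element is the value of some term. This restates the definition by deterministic, reachable tree automata in [16]. The elements are *E-classes* and the entries of the operation tables are *E-nodes*. We write $\mathcal L(H)$ for the terms defined, or *represented*, in $H$, and $u\approx_Hv$ if $u$ and $v$ have the same value. A finite set $U$ of terms is identified with the E-graph that has one E-class for each subterm of a member of $U$.

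**Theorem 2** ([16, Section 3]). *Let $G$ be an E-graph.*

1. *The E-graph $\mathrm{EqSat}(\mathcal R,G)$ is a model of $\mathcal R$ and receives a homomorphism from $G$. It maps homomorphically to every model that receives one from $G$.*
2. *If $G$ is finite, then EqSat terminates on $G$ if and only if $\mathrm{EqSat}(\mathcal R,G)$ is finite.*

Part 1 is stated in [16] for models that are E-graphs. It extends to all models, since the values of terms in a model form an E-graph that is again a model. We call part 1 *universality*.

### 2.2 Treewidth

We use standard facts about treewidth [3, Chapter 12]. Directions and multiplicities of edges are ignored. A graph with an $m\times m$ grid minor, $m\ge2$, has treewidth at least $m$. A *bramble* is a family of connected vertex sets, any two of which intersect or are joined by an edge.

**Theorem 3** (Seymour and Thomas [14]). *A graph of treewidth $w$ has a bramble such that every set of at most $w$ vertices is disjoint from some member.*

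## 3 Proving identities by equality saturation

### 3.1 Soundness and completeness

**Definition 4.** A rule set $\mathcal R$ *proves* $s=t$ if $s$ and $t$ are equivalent in $\mathrm{EqSat}(\mathcal R,\{s,t\})$. It is *sound* for an equational theory $E$ if every rule is an identity of $E$, in the signature of $E$. It is *complete* for $E$ if it proves every identity of $E$, written with atoms in place of variables.

Both sides are placed in the initial E-graph, so we do not ask EqSat to find $t$ from $s$. By universality, an identity proved by $\mathcal R$ holds in every model that represents both of its sides.

Our lower bounds rest on two properties of EqSat. The first says that a run on one input constrains the runs on all inputs that map into it.

**Lemma 5** (Substitution). *Let the E-graph $H$ be a model of $\mathcal R$. Let $\nu$ replace the atoms of $U$ by terms so that $u\nu\in\mathcal L(H)$ for all $u\in U$. Then $v\nu\in\mathcal L(H)$ for every $v$ represented in $\mathrm{EqSat}(\mathcal R,U)$.*

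*Proof.* In $H$, reinterpret each atom $x$ of $U$ as the value of $\nu(x)$, and leave the other atoms undefined. The result $A$ is still a model, because rules contain no atoms. There is a homomorphism $U\to A$, so $v$ is defined in $A$ by universality. Hence $v\nu$ is defined in $H$. ∎

The second says that every equality has a proof that stays inside the E-graph.

**Lemma 6** (Represented proofs). *Let $H=\mathrm{EqSat}(\mathcal R,U)$ for a finite set $U$ of terms. If $u\approx_Hv$, then $u$ and $v$ are joined by a sequence of forward and backward rewrite steps through terms of $\mathcal L(H)$.*

*Proof.* Write $u\sim v$ if such a sequence exists. Since $H$ is a model, $u\sim v$ implies $u\approx_Hv$. Define a partial algebra $A$ on the $\sim$-classes by
$$f([u_1],\dots,[u_j])=[f(u_1,\dots,u_j)]\quad\text{whenever } f(u_1,\dots,u_j)\in\mathcal L(H).$$
This is well defined: changing the arguments one step at a time does not change their E-classes, so all intermediate terms are represented.

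Suppose the left side of a rule $\ell\to r$ is defined in $A$ under some assignment. Choose a representative $\sigma(y)$ for the value of each variable $y$. Then $\ell\sigma\in\mathcal L(H)$, so $r\sigma\in\mathcal L(H)$ and $\ell\sigma\sim r\sigma$. Thus $A$ is a model. It receives a homomorphism from $U$, hence from $H$, and so $u\approx_Hv$ implies $[u]=[v]$. ∎

### 3.2 Smooth rule sets

**Definition 7.** Suppose $\Sigma$ contains a binary symbol $+$. A rule set is *smooth* if it has a model on $\mathbb R$ in which $+$ is addition and every other symbol is a differentiable function on an open, possibly empty, domain. A constant is a real number or is undefined.

We fix one such model whenever we discuss a smooth rule set.

**Example 8.** The following rule sets are smooth.

- Any rule set sound for semigroups, monoids or groups (written additively), or for semirings or rings, with or without commutativity.
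- Any set of real identities in $+,-,\times,\exp,\sin,\cos$. Division and logarithms may be used if each right side is defined wherever its left side is.
- Any rule set, over any signature, in which every variable occurs equally often on both sides of each rule. Interpret every symbol as the sum of its arguments.

A new symbol such as $\min$ may be interpreted as nowhere defined. Adding rules whose left sides contain such a symbol therefore preserves smoothness.

The *tangent algebra* $T$ has carrier $\mathbb R^2$. For $p=(p_1,\dots,p_j)$ in the domain of $f$, it sets
$$f\bigl((p_1,q_1),\dots,(p_j,q_j)\bigr)=\Bigl(f(p),\ \sum_i\partial_if(p)\,q_i\Bigr).$$

**Lemma 9.** *If $\mathcal R$ is smooth, then $T$ is a model of $\mathcal R$.*

*Proof.* Every pattern denotes a differentiable function on an open set. By the chain rule, evaluating it in $T$ gives its value and its directional derivative. If $\ell$ is defined at a point, then $r$ agrees with $\ell$ on a neighbourhood of that point, so the derivatives agree too. ∎

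Let $Z$ be the E-graph with E-classes $c_{-1},c_0,c_1$, atoms $a,b$, and E-nodes
$$a\to c_1,\qquad b\to c_{-1},\qquad c_i+c_j\to c_{i+j}\quad\text{for }|i+j|\le1.$$
Interpret $a$ and $b$ in $T$ as $(0,1)$ and $(0,-1)$. Then $c_i\mapsto(0,i)$ is a homomorphism $Z\to T$, so $\mathrm{EqSat}(\mathcal R,Z)$ maps to $T$.

The *slope* of a term is the second coordinate of its value in $T$. Let $\Lambda(\mathcal R)$ be the set of slopes of the terms represented in $\mathrm{EqSat}(\mathcal R,Z)$. Equivalent terms have equal slopes, so $\Lambda(\mathcal R)$ is finite if EqSat terminates on $Z$.

## 4 Equality saturation and treewidth

**Definition 10.** A *sum* is a term built from $+$ and at least two atoms, none repeated. A *rearrangement* is an identity $s=t$ between sums of the same atoms. It is a *reassociation* if the atoms appear in the same order on both sides.

The *display graph* $D(s,t)$ has one vertex for each occurrence of $+$ in $s$ and one for each occurrence in $t$. Its edges are:

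- the parent–child pairs within each of the two trees;
- for each atom, an edge joining its parent in $s$ to its parent in $t$;
- a *root edge* joining the two roots.

Every vertex has degree three. We direct the edges of $s$ downwards, the atom edges from $s$ to $t$, the edges of $t$ upwards, and the root edge from $t$ to $s$.

**Theorem 11.** *For a family $\mathcal F$ of rearrangements, the following are equivalent.*

1. *Some smooth rule set proves all of $\mathcal F$ and terminates on $Z$.*
2. *Some smooth rule set proves all of $\mathcal F$ and terminates on all finite E-graphs.*
3. *The display graphs of $\mathcal F$ have bounded treewidth.*

Clearly (2) implies (1). We prove (1)⇒(3) in Section 4.1 and (3)⇒(2) in Section 4.2.

### 4.1 From termination to bounded treewidth

**Proposition 12.** *Let $\mathcal R$ be smooth and $\Lambda(\mathcal R)$ finite. Let $M$ and $\mu$ be the largest and smallest nonzero absolute values in $\Lambda(\mathcal R)$, and put $N=\lfloor M/\mu\rfloor$. Let $k\ge3$ bound all arities and the number of variables in each rule. If $\mathcal R$ proves a rearrangement $s=t$, then $D(s,t)$ has treewidth less than $(2k+1)N$.*

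Fix $s$ and $t$ with atom set $X$. Put $D=D(s,t)$ and $H=\mathrm{EqSat}(\mathcal R,\{s,t\})$. By universality, each $u\in\mathcal L(H)$ is defined in the real model when all atoms are $0$. It therefore denotes a differentiable function near the origin of $\mathbb R^X$. Let $g_u:\mathbb R^X\to\mathbb R$ be its differential at the origin, which we call its *gradient*.

**Gradients are sparse.** Each subterm $u$ of $s$ or $t$ has an edge $e_u$ directly above it. For an atom this is its atom edge, and for $s$ and $t$ it is the root edge. Given $h\in\mathbb R^X$, let $\varphi_h(e_u)$ be the sum of $h$ over the atoms of $u$.

At each vertex, conservation of flow says that the upper edge carries the sum of the two lower edges. Hence $h\mapsto\varphi_h$ is a linear bijection from $\mathbb R^X$ onto the circulations of $D$.

A *weighting* is a real vector indexed by the edges. We identify each edge with its unit vector. A weighting $\alpha$ *expresses* a linear form $g$ if $g(h)=\langle\alpha,\varphi_h\rangle$ for all $h$. Every linear form is expressed by a weighting on the atom edges.

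**Lemma 13.** *For every $u\in\mathcal L(H)$, the gradient $g_u$ is expressed by a weighting with at most $N$ nonzero entries.*

*Proof.* Suppose all entries of $\varphi_h$ lie in $\{-1,0,1\}$. Let $\nu(x)$ be $a$, $b$ or $a+b$ according as $h(x)$ is $1$, $-1$ or $0$. Then $Z$ represents $s\nu$ and $t\nu$. By Lemma 5, $\mathrm{EqSat}(\mathcal R,Z)$ represents $u\nu$, whose slope is $g_u(h)$. Thus
$$g_u(h)\in\Lambda(\mathcal R)\quad\text{whenever }\varphi_h\text{ has entries in }\{-1,0,1\}.\tag{1}$$

Among the weightings that express $g_u$, choose $\alpha$ with least $\ell_1$-norm and, subject to that, with smallest support. By linear programming duality,
$$\|\alpha\|_1=\max\{g_u(h):\|\varphi_h\|_\infty\le1\}.$$
The incidence matrix of a directed graph is totally unimodular, so this maximum is attained at an integral circulation [13, Chapter 19]. By (1), $\|\alpha\|_1\le M$.

We claim that the edges of weight zero connect all vertices. Otherwise some nonempty cut lies in the support of $\alpha$. Its signed indicator $\beta$ is orthogonal to all circulations, so $\alpha+\varepsilon\beta$ expresses $g_u$ for every $\varepsilon$. The norm of this weighting is affine in $\varepsilon$ until an entry vanishes, and hence constant by minimality. Moving $\varepsilon$ until an entry vanishes shrinks the support, a contradiction.

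Each edge $e$ in the support therefore lies on an undirected cycle whose other edges have weight zero. Applying (1) to the unit circulation around that cycle gives $\alpha(e)\in\Lambda(\mathcal R)$, so $|\alpha(e)|\ge\mu$. The support has at most $M/\mu$ edges. ∎

Choose such a weighting $J(u)$ for every $u\in\mathcal L(H)$. We make it depend only on $g_u$, and take $J(u)=0$ when $g_u=0$.

**An invariant.** Assume now that $D$ has treewidth $w\ge(2k+1)N$, and fix a bramble as in Theorem 3. We construct a function on terms that is constant on E-classes but separates $s$ from $t$.

Call a weighting $\alpha$ *null* if it expresses the zero form. It is then orthogonal to all circulations, so it has a *potential*: a function $p$ on the vertices with $\alpha(e)=p(\mathrm{head}\,e)-p(\mathrm{tail}\,e)$. Since $D$ is connected, $p$ is unique up to an additive constant.

Suppose $\alpha$ is null and has at most $w$ nonzero entries. Some member of the bramble avoids the tails of all edges in the support, and $p$ is constant on each such member. Two such members intersect or are joined by an edge outside the support, so the constants agree. Let $\mathrm{pot}(\alpha)$ be the potential for which this constant is $0$. It has two properties.

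- **(P1)** If the supports of null weightings $\alpha_i$ together contain at most $w$ edges, then $\mathrm{pot}(\sum\lambda_i\alpha_i)=\sum\lambda_i\,\mathrm{pot}(\alpha_i)$. Indeed, both sides are potentials of the same weighting, and both vanish on a member of the bramble that avoids all the tails.
- **(P2)** If $\alpha$ is the sum of the edges entering a vertex $v$ minus the sum of those leaving it, then $\mathrm{pot}(\alpha)$ is the indicator $\mathbf 1_v$. Indeed, $\mathbf 1_v$ is a potential of $\alpha$, and $v$ is the tail of an edge in the support.

For $u\in\mathcal L(H)$ we define a vector $\tau(u)$ indexed by the vertices. For an atom, put $\tau(x)=\mathrm{pot}(J(x)-e_x)$. For $u=f(u_1,\dots,u_j)$ with $j\ge0$, let $\lambda_i$ be the $i$-th partial derivative of $f$ at the values of $u_1,\dots,u_j$ at the origin, and put
$$\tau(u)=\sum_i\lambda_i\,\tau(u_i)+\mathrm{pot}\Bigl(J(u)-\sum_i\lambda_iJ(u_i)\Bigr).\tag{2}$$
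The argument of $\mathrm{pot}$ is null by the chain rule, and it has at most $(k+1)N$ nonzero entries.

**Lemma 14.** *If $u\approx_Hv$, then $g_u=g_v$ and $\tau(u)=\tau(v)$.*

*Proof.* We first extend (2) from symbols to patterns. Let $q$ be a pattern with variables among $y_1,\dots,y_m$, where $m\le k$. Let $\sigma(y_l)=v_l\in\mathcal L(H)$, and suppose $q\sigma\in\mathcal L(H)$. Let $d_l$ be the $l$-th partial derivative of $q$ at the values of $v_1,\dots,v_m$ at the origin. We claim that
$$\tau(q\sigma)=\sum_ld_l\,\tau(v_l)+\mathrm{pot}\Bigl(J(q\sigma)-\sum_ld_lJ(v_l)\Bigr).\tag{3}$$

This is immediate if $q$ is a variable. If $q=f(q_1,\dots,q_j)$, substitute the induction hypothesis for each $q_i$ into (2). All arguments of $\mathrm{pot}$ are combinations of $J(q\sigma)$, the $J(q_i\sigma)$ and the $J(v_l)$. Together these use at most $(2k+1)N\le w$ edges, so (P1) combines the potentials into one. The terms $J(q_i\sigma)$ cancel, and the chain rule gives the coefficients $d_l$. This proves (3).

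Now let $\ell\sigma$ and $r\sigma$ be the two sides of a represented rule instance. The patterns $\ell$ and $r$ agree near the relevant point, so they have the same coefficients $d_l$. Hence $\ell\sigma$ and $r\sigma$ have the same value at the origin, the same gradient, and the same $J$. By (3), they have the same $\tau$.

The value, gradient and $\tau$ of a compound term are determined by its head symbol and by the same three data for its arguments. So all three are preserved by a rewrite step at any position within $\mathcal L(H)$. Lemma 6 completes the proof. ∎

**Lemma 15.** *$\tau(s)-\tau(t)$ is the all-ones vector.*

*Proof.* For a subterm $u$ of $s$, let $V(u)$ be its set of occurrences of $+$. We show by induction that
$$\tau(u)=\mathrm{pot}(J(u)-e_u)+\mathbf 1_{V(u)}.$$
For atoms this is the definition. Let $u=u_1+u_2$ have top vertex $v$. The weightings involved use at most $3N+3\le w$ edges, so (2) and (P1) give
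$$\tau(u)=\mathrm{pot}(J(u)-e_u)+\mathrm{pot}(e_u-e_{u_1}-e_{u_2})+\mathbf 1_{V(u_1)}+\mathbf 1_{V(u_2)}.$$
The second summand is $\mathbf 1_v$ by (P2).

In $t$ the edges point the other way, so the same induction gives $\tau(u)=\mathrm{pot}(J(u)-e_u)-\mathbf 1_{V(u)}$. Finally, $J(s)=J(t)$ and $e_s=e_t$. Hence $\tau(s)-\tau(t)=\mathbf 1_{V(s)}+\mathbf 1_{V(t)}$. ∎

By Lemmas 14 and 15, $s\not\approx_Ht$. This proves Proposition 12, and with it (1)⇒(3) of Theorem 11.

### 4.2 From bounded treewidth to termination

Fix $w$. As in the encoding of the chase in [16], we store derived facts as E-nodes of one special E-class. Add a constant $\mathsf o$, a binary symbol $\oplus$, and symbols $\mathsf{dif}(x_1,\dots,x_p;\,y_1,\dots,y_q)$ for all $p+q\le3w+5$. Interpret them as zero, addition, and $\sum x_i-\sum y_j$. Let $\mathcal R_w$ consist of the following rules.

- **(a)** $x+y\to(x+y)\oplus d$ and $d\to\mathsf o$, for $d=\mathsf{dif}(x+y;\,x,y)$ and for $d=\mathsf{dif}(x,y;\,x+y)$.
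- **(b)** $\mathsf o\to\mathsf o\oplus\mathsf o$.
- **(c)** Every rule of the form $\mathsf{dif}(\cdots)\oplus\mathsf{dif}(\cdots)\to\mathsf{dif}(\cdots)$ whose arguments are variables and which is valid over $\mathbb R$. There are finitely many up to renaming.
- **(d)** $y\oplus\mathsf{dif}(x;\,y)\to x$.

All of these are real identities, so $\mathcal R_w$ is smooth.

**Termination.** Let $G$ be finite and $H=\mathrm{EqSat}(\mathcal R_w,G)$. Restrict $H$ to the images of the E-classes of $G$ and the E-class of $\mathsf o$, if there is one, keeping all E-nodes among these E-classes.

The restriction is a model. Indeed, every proper subpattern of a right side either occurs in the left side or is one of the patterns $d$, whose value in $H$ is $\mathsf o$ by (a). By universality, the restriction represents every term of $H$, so it equals $H$. Thus $H$ has at most one more E-class than $G$, and EqSat terminates by Theorem 2.

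**Proving rearrangements.** Suppose $D(s,t)$ has treewidth at most $w$, and work in $\mathrm{EqSat}(\mathcal R_w,\{s,t\})$. Label each edge by the subterm below it. Split the root edge into two dangling edges: one enters the root of $s$ and has label $s$, and the other leaves the root of $t$ and has label $t$.

Call a vertex set $A$ *settled* if $\mathsf{dif}(\bar u;\bar v)\approx\mathsf o$, where $\bar u$ and $\bar v$ list, in some order, the labels of the edges entering and leaving $A$. Singletons are settled by (a). The union of two disjoint settled sets is settled if it has at most $3w+5$ boundary edges. This follows from (b) and (c), using one variable per edge, since the edges between the two sets cancel.

Root a tree decomposition of width at most $w$, and assign each vertex to the highest bag containing it. For a bag $B$, let $A_B$ be the set of vertices assigned to $B$ or to its descendants. It is the disjoint union of the sets $A_{B'}$ for the children $B'$ and of some singletons from $B$. For any union of these parts, every non-dangling boundary edge has an end in $B$. Such a union therefore has at most $3(w+1)+2$ boundary edges.

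Adding the parts one at a time, we see by induction that every $A_B$ is settled. At the root this gives $\mathsf{dif}(s;t)\approx\mathsf o$. Since $t\oplus\mathsf o\approx t$ by (a), rule (d) yields $s\approx t$. This completes the proof of Theorem 11. ∎

## 5 The non-termination theorems

Large treewidth does not require commutativity.

**Lemma 16.** *For every $m\ge2$ there is a reassociation on $2m^2$ atoms whose display graph has treewidth at least $m$.*

*Proof.* For $1\le j\le2m$, let $W_j$ be the list $x_{j,1},\dots,x_{j,m}$ if $j$ is odd, and its reverse if $j$ is even. Both sums list their atoms in the order $W_1W_2\cdots W_{2m}$.

Write $W_jW_{j+1}$ as $u_m\cdots u_1v_1\cdots v_m$. The atoms $u_l$ and $v_l$ have the same second index. Bracket this list from the inside out: start with $u_1+v_1$, and pass from a sum $q$ to $(u_l+q)+v_l$ for $l=2,\dots,m$. Call the result $\rho_j$. With any choice of the remaining brackets, put
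$$s=\rho_1+\rho_3+\dots+\rho_{2m-1},\qquad t=\textstyle\sum W_1+\rho_2+\rho_4+\dots+\rho_{2m-2}+\sum W_{2m}.$$

Let $C_{j,i}$ consist of the parents of $x_{j,i}$ and $x_{j+1,i}$ in $\rho_j$. These sets are connected and pairwise disjoint. A tree edge joins $C_{j,i}$ to $C_{j,i+1}$, and the edge of the atom $x_{j+1,i}$ joins $C_{j,i}$ to $C_{j+1,i}$. This gives a $(2m-1)\times m$ grid minor. ∎

**Theorem 17** (Associativity). *If a smooth rule set $\mathcal R$ proves all reassociations, then $\Lambda(\mathcal R)$ is infinite. In particular, EqSat does not terminate on $Z$.*

*Proof.* Combine Proposition 12 and Lemma 16. ∎

With inverses, a complete rule set builds $Z$ by itself from an ordinary term.

**Theorem 18** (Inverses). *Let $\mathcal R$ be smooth, with a unary symbol $-$ interpreted as negation. If $\mathcal R$ proves all identities in $+$ and $-$ that hold in every group, then EqSat does not terminate on $\omega$.*

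*Proof.* Let $H=\mathrm{EqSat}(\mathcal R,\omega)$. Each subterm of $\omega$ is equal in every group to one of the subterms $a$, $-a$ and $z$, and so it is equivalent to that subterm in $H$. The additions in $\omega$ supply all seven addition E-nodes of $Z$. Hence $Z$ maps to $H$ once $b$ is interpreted as $-a$.

By universality, $H$ represents every term of $\mathrm{EqSat}(\mathcal R,Z)$ with $b$ replaced by $-a$. This replacement preserves slopes, so by Theorem 17 the terms of $H$ have infinitely many slopes. Since $H$ maps to $T$, terms with different slopes lie in different E-classes. ∎

In a commutative semiring there are no inverses, but the absorbing zero causes a different obstruction. The *monomial set* of a term or pattern over $+,\cdot,0,1$ is the set of monomials with nonzero coefficient in the commutative polynomial that it denotes over $\mathbb N$.

**Theorem 19** (Zero). *Let $\mathcal R$ be a rule set over $\{\cdot,0,1\}$ or $\{+,\cdot,0,1\}$ in which the two sides of each rule have the same monomial set. If $\mathcal R$ proves all identities of commutative monoids with zero, then EqSat does not terminate on $\omega_0$.*

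Here termination forces each intermediate product to be covered by boundedly many subterms of the input. Under that restriction, one cannot pass from multiplying the entries of a large matrix by rows to multiplying them by columns. The proof is in Appendix A.

**Corollary 20.** *Let $\mathcal R$ be sound and complete for one of the theories below. Then EqSat does not terminate on the input shown.*

| Theory | Input |
|---|---|
| groups, abelian groups, rings, commutative rings | the term $\omega$ |
| commutative monoids with zero; commutative semirings, with or without $x+x=x$ | the term $\omega_0$ |
| semigroups, monoids, commutative monoids, semirings | the E-graph $Z$ |

*Proof.* The first and third rows follow from Example 8 and Theorems 18 and 17. For the second row, finite sets of monomials form a commutative semiring with idempotent addition. So every sound rule has the same monomial set on both sides, and Theorem 19 applies. ∎

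For theories of solvable groups we obtain a full classification, proved in Appendix B.

**Corollary 21.** *Let $E$ be a finitely axiomatized equational theory of groups, all of whose models are solvable. Some sound and complete rule set for $E$ terminates on all terms if and only if $E$ implies $nx=0$ for some $n\ge1$.*

## 6 The cost of termination

A terminating rule set must miss some identities. The next two results, also proved in Appendix B, show that the loss is large. First, almost every permutation of a long sum is missed.

**Corollary 22.** *Let $\mathcal R$ be smooth and terminate on $Z$. There is a constant $c$ such that $\mathcal R$ proves*
$$x_1+\dots+x_n=x_{\pi(1)}+\dots+x_{\pi(n)},$$
*with both sides bracketed to the left, for at most $c^n$ of the $n!$ permutations $\pi$.*

Second, the smallest term that can be extracted may be far from optimal.

**Corollary 23.** *Let $\mathcal R$ be smooth, with $-$ interpreted as negation, and let it terminate on all finite E-graphs. There is a constant $c$ such that, for every $m\ge2$, some term $u_m$ with $4m^2$ leaves is zero in every group, while every term equivalent to it in $\mathrm{EqSat}(\mathcal R,u_m)$ contains at least $m-c$ distinct atoms.*

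## 7 Conclusion

For groups, rings and commutative semirings, the divergence of EqSat cannot be repaired by choosing better identities as rules. In particular, no strengthening of weak term acyclicity can certify termination of a sound and complete rule set for these theories. For smooth rule sets that terminate on all finite E-graphs, treewidth describes exactly which families of rearrangements remain provable.

Our theorems concern unconditional rules under the semantics of [16]. They do not cover side conditions, deletion of E-nodes, built-in theory solvers [11, 20], or auxiliary symbols with no smooth interpretation. They show that a complete and terminating method for these theories must go beyond plain saturation with valid identities.

Several cases remain open. We do not know whether a sound and complete rule set can terminate on all terms for noncommutative monoids with zero, or for commutative rings of prime characteristic. The same question is open for addition and negation together with $\min$ and $\max$, when rules may introduce the last two symbols freely.

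## A Proof for Theorem 19

Finite sets of monomials form a model of $\mathcal R$. So in any E-graph saturated from a set of terms, equivalent terms have the same monomial set.

Suppose, for a contradiction, that $H_0=\mathrm{EqSat}(\mathcal R,\omega_0)$ is finite. Then there is a largest $N\ge1$ such that some term of $H_0$ has monomial set $\{a^N\}$. Let $k$ bound the number of variables in each rule.

Every subterm of $\omega_0$ is equivalent in $H_0$ to its value $0$, $1$ or $a$, because $\mathcal R$ proves these identities. The eight products in $\omega_0$ supply the whole multiplication table of $\{0,1,a\}$ except $a\cdot a$. By induction on terms:

> (∗) $H_0$ represents every product of $0$, $1$ and $a$ in which each subterm without a $0$ contains at most one $a$.

**The hard identity.** Let $m=2^d$, where $d$ will be large, and let $X$ be an $m\times m$ array of atoms. Let $s$ be the complete binary product of $X$ in row-major order, and $t$ the one in column-major order. Put $H=\mathrm{EqSat}(\mathcal R,\{s,t\})$. By hypothesis, $s\approx_Ht$.

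A *block* is the set of atoms of a subterm of $s$ or $t$. A subset of $X$ is *simple* if it is a union of at most $2N$ blocks.

**Step 1. If $u\in\mathcal L(H)$ has monomial set $\{\prod_{x\in S}x\}$, then $S$ is simple.**

The maximal blocks of $s$ contained in $S$ partition $S$, and so do the maximal blocks of $t$ contained in $S$. Form a bipartite multigraph on these two families, in which each atom of $S$ joins its two blocks. Let $Y\subseteq S$ be a maximal matching.

Let $\nu$ send $Y$ to $a$, the rest of $S$ to $1$, and all other atoms to $0$. A subterm of $s\nu$ or $t\nu$ without a $0$ comes from a block contained in $S$, so it contains at most one $a$. By (∗) and Lemma 5, $H_0$ represents $u\nu$, whose monomial set is $\{a^{|Y|}\}$. Hence $|Y|\le N$. Since $Y$ is maximal, its $2|Y|$ end blocks cover $S$.

**Step 2. Trees of simple sets have an orientation.**

A *hierarchy* is the family of leaf sets of the subtrees of a binary tree with leaf set $X$. It is *simple* if all its members are simple. Call a set *large* if it has more than $2Nm$ elements.

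Each block is a product of two dyadic intervals, so any intersection of blocks has size $0$ or $2^j$ with $0\le j\le2d$. By inclusion–exclusion, simple sets have at most $\Delta=(4d+3)^{4^N}$ different sizes. Choose $d$ so that
$$m>4N(k+1)\Delta.$$

We claim that a simple hierarchy has $k+2$ pairwise disjoint large members. Its minimal large members are pairwise disjoint; suppose there are at most $k+1$ of them. The members containing any one of them form a chain, which has length at most $\Delta$. So there are at most $(k+1)\Delta$ large members. Every atom lies in a non-large child of a large member. Hence $m^2\le2(k+1)\Delta\cdot2Nm$, contrary to the choice of $d$.

A large simple set contains a block of more than $m$ atoms, and hence a full row or a full column. Every row meets every column. So, of two disjoint large simple sets, either both contain a row and no column, or both contain a column and no row. Call a simple hierarchy *horizontal* if it has a pair of the first kind, and *vertical* if it has a pair of the second kind.

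Every simple hierarchy has one of these orientations, by the claim. It cannot have both. A member with a row and no column meets every member with a column and no row, and neither contains the other, which is impossible in a hierarchy.

If $P$ and $P'$ are simple hierarchies with $|P\setminus P'|\le k$, then they share two disjoint large members. They therefore have the same orientation. The hierarchy of $s$ is horizontal and that of $t$ is vertical, as their two halves show.

**Step 3. Rewriting preserves the orientation.**

Define the *parses* of a term or pattern as follows.

- The constant $0$ has no parse.
- An atom, a variable or the constant $1$ is its own only parse.
- A parse of $u+v$ is a parse of $u$ or a parse of $v$.
- A parse of $u\cdot v$ is a product of a parse of $u$ and a parse of $v$.

The monomial set of a term or pattern consists of the monomials of its parses.

Let $u\approx_Hs$, and let $p$ be a parse of $u$. Then $p$ contains each atom exactly once, so the nonempty atom sets of its subterms form a hierarchy $P(p)$. Each subterm $q$ of $p$ is a parse of a subterm $u_q$ of $u$, and replacing $q$ by another parse of $u_q$ gives another parse of $u$. Since $u$ has only one monomial, so does $u_q$. By Step 1, $P(p)$ is simple.

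Let $u'\in\mathcal L(H)$ arise from $u$ by replacing an occurrence of $\ell\sigma$ with $r\sigma$, where $\ell\to r$ or $r\to\ell$ is a rule. We find a parse $p'$ of $u'$ with $|P(p)\setminus P(p')|\le k$.

If $p$ does not use the replaced occurrence, take $p'=p$. Otherwise $p$ contains a parse of $\ell\sigma$. This consists of a parse $q_0$ of $\ell$, with a parse of $\sigma(y)$ inserted at each occurrence of each variable $y$. The pattern $r$ has a parse with the same multiset of variables as $q_0$. Insert the same parses into it, and keep the rest of $p$, to obtain $p'$.

At most $k$ of the inserted parses contain atoms. Indeed, all inserted parses of a given $\sigma(y)$ have the same monomial, and no atom is repeated in $p$. Every member of $P(p)\setminus P(p')$ comes from a node of $q_0$ that joins two nonempty groups of these parses. There are at most $k$ such nodes, as required.

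By Lemma 6, a sequence of such steps leads from $s$ to $t$. Starting from the only parse of $s$, we obtain parses with simple hierarchies, all of the same orientation, ending with the only parse of $t$. This contradicts Step 2. ∎

## B Proofs for the corollaries

### B.1 Proof for Corollary 21

Suppose $E$ implies no identity $nx=0$ with $n\ge1$. In any identity $q=0$ of $E$, each variable then has total signed multiplicity zero, as one sees by setting the other variables to $0$. So $E$ holds in $(\mathbb R,+)$, every sound rule set is smooth, and Theorem 18 applies.

Conversely, suppose $E$ implies $nx=0$. A finitely generated solvable group of finite exponent is finite, so all finitely generated models of $E$ are finite. Take the rules
$$(x+y)+z\to x+(y+z),\qquad 0+x\to x,\qquad(-x)+x\to0,$$
a rule $q\to0$ for each further axiom, written as $q=0$, and the two rules
$$x\to x+((-x)+x),\qquad((-x)+x)+((-y)+y)\to(-(x+y))+(x+y).$$
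All of these are sound.

In a nonempty model, the first of the last two rules makes $-x$, $(-x)+x$ and $x+0$ defined for all $x$. In particular $0+0$ is defined, so the last rule makes addition total. A nonempty E-graph saturated from a finite input is therefore a finitely generated model of $E$. It satisfies every identity of $E$, which gives completeness. It is finite, which gives termination by Theorem 2. ∎

### B.2 Proof for Corollary 22

Let $m\ge2$ exceed the treewidth of every rearrangement proved by $\mathcal R$; it exists by Proposition 12. Suppose some $(m+2)^2$ atoms can be arranged in a square array so that they occur row by row on the left side of the identity and column by column on the right.

Discard two rows and two columns so that neither $x_1$ nor $x_{\pi(1)}$ remains. The edges of the remaining $m^2$ atoms are pairwise disjoint in the display graph; contract them. Neighbours in a row are joined by paths in the left tree, and neighbours in a column by paths in the right tree. These paths are internally disjoint, so the display graph has an $m\times m$ grid minor. Hence $\mathcal R$ does not prove the identity.

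Thus the permutations proved by $\mathcal R$ avoid one fixed pattern. By the theorem of Marcus and Tardos [7], the number of permutations of length $n$ avoiding a fixed pattern is at most $c^n$ for some constant $c$. ∎

### B.3 Proof for Corollary 23

Extend $Z$ to $Z'$ by the E-nodes $-c_i\to c_{-i}$. This E-graph also maps to $T$. Define $N$ and $k$ as in Proposition 12, using the finitely many slopes of $\mathrm{EqSat}(\mathcal R,Z')$, and put $c=(2k+1)N$.

Take $s$ and $t$ from Lemma 16, with display graph of treewidth $w\ge m$, and let $u_m=s+(-t)$. We may assume $m\ge c$. For each substitution $\nu$ in the proof of Lemma 13, $Z'$ represents $u_m\nu$. So Section 4.1 applies unchanged with $Z'$ in place of $Z$ and $H=\mathrm{EqSat}(\mathcal R,u_m)$. Since $J(u_m)=0$ and $J(s)=J(t)$, equation (2), (P1) and Lemma 15 give
$$\tau(u_m)=\tau(s)-\tau(t)\ne0.$$

Suppose $v\approx_Hu_m$ has fewer than $m-c$ distinct atoms. For a subterm $v'$ of $v$, let $I(v')$ be the weighting on the atom edges that expresses $g_{v'}$. It is supported on the edges of the atoms of $v$. Induction on $v'$, using (2) and (P1), gives
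$$\tau(v')=\mathrm{pot}\bigl(J(v')-I(v')\bigr),$$
because each step involves fewer than $m-c+(k+1)N\le w$ edges.

By Lemma 14, $g_v=g_{u_m}=0$. Hence $J(v)=I(v)=0$ and $\tau(v)=0$. This contradicts $\tau(v)=\tau(u_m)\neq0$. ∎
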